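# Detecting Hidden Confounding Without Independent Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal conclusions from observational data usually rest on the absence of hidden confounding. Karlsson and Krijthe (2023) showed that data from multiple environments make this testable, provided that the causal mechanisms vary independently and faithfulness holds. We show that independence is not needed. For regular nonparametric mechanisms with compact parameter sets, it is enough that the mechanisms governing the response never determine the treatment propensity exactly. Hidden confounding is then present if and only if the environments that maximize an outcome probability all have the same propensity. We prove this equivalence for almost every small perturbation of any such model, without assuming faithfulness. For discrete observations, we give a test with finite-sample validity. If only a fraction $\eta$ of the environments need deviate from any predicted propensity, order $\eta^{-1}$ environments with order $\log(1/\eta)$ observations each suffice. Both orders are optimal.

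## 1 Introduction

An association between a treatment and an outcome can be read causally only if no unmeasured variable drives both. A single dataset cannot, in general, settle whether such a variable exists. Karlsson and Krijthe (2023, Theorem 1) showed that many datasets can. They assume that each environment draws its causal mechanisms independently of one another, and that the resulting hierarchical model is faithful. For two observations $i\neq j$ from one environment, with treatment $T$, outcome $Y$ and covariates $X$, hidden confounding is then equivalent to

$$T_j\not\perp\!\!\!\perp Y_i\mid T_i,X_i,X_j. \tag{1}$$

Independence of the mechanisms is a demanding assumption. A hospital that is good at an operation will tend to perform it more often, so its treatment and outcome mechanisms are correlated. The studies in a meta-analysis may have been selected on both their design and their findings. Neither situation confounds the treatment effect within an environment, yet either can produce (1). Karlsson and Krijthe exhibit such false positives for five of the six pairs of mechanisms in their model.

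We show that hidden confounding can be told apart from dependent mechanisms. Consider the hospitals with the highest recovery rate among treated patients of a given type. Without confounding, a hospital's treatment policy has no influence on this rate. If hospitals keep any discretion over their policy, the best ones will therefore differ in how often they treat. With confounding, the rate also depends on which patients are selected for treatment. We prove that the highest rate is then generically reached at exactly one treatment propensity, whatever the joint distribution of the mechanisms.

**Contributions** We give a necessary and sufficient condition for hidden confounding that allows arbitrarily strong dependence between mechanisms (Sec. 4, Theorem 1). It covers all graphs considered by Karlsson and Krijthe, with discrete or continuous variables, and it extends to an unknown causal direction (Theorem 2). In return we need the mechanisms to range over a compact set, and we examine the role of each assumption (Sec. 4.1). Lastly, we construct a test for discrete observations and prove matching upper and lower bounds on the number and size of the environments (Sec. 4.2, Theorem 3). The lower bound shows that no criterion based on pairs of observations, such as (1), can tolerate this much dependence.

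## 2 Problem setting

The variables are $T$, $Y$, $X$ and an unobserved $U$. Their causal DAG $\mathcal G$ is unknown, except that it contains $X\to T$ and $X\to Y$ and that $Y$ is not an ancestor of $T$. The covariates $X$ may also be absent. There is *hidden confounding* if $\mathcal G$ contains both $U\to T$ and $U\to Y$.

Each variable $V$ takes values in a separable metric space with at least two points. The space carries a $\sigma$-finite Borel measure $\nu_V$ that is positive on non-empty open sets. Examples are finite sets with counting measure and $\mathbb R^d$ with Lebesgue measure.

**Definition 1 (Multi-environment Model).** A model consists of $\mathcal G$, conditional densities $p_V(v\mid \mathrm{pa};\theta_V)$ with respect to $\nu_V$, and a joint distribution $\mu$ of the mechanisms $\Theta=(\Theta_X,\Theta_U,\Theta_T,\Theta_Y)$. Each of $K$ environments independently draws $\Theta\sim\mu$, and then $N$ i.i.d. observations from $p_\Theta=\prod_V p_V(\cdot\mid\cdot\,;\Theta_V)$. We see $(X,T,Y)$ and the environment labels.

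**Assumption 1 (Regular Mechanisms).** Each $\theta_V$ ranges over a compact metric space. Each $p_V$ is bounded, strictly positive, and jointly continuous in $(v,\mathrm{pa},\theta_V)$.

For finite variables, this only asks that the entries of the probability tables stay away from zero. We write $S$ for the support of $\mu$.

Fix values $(x,t,y)$. We describe an environment by two numbers, its propensity and its outcome rate:

$$A(\theta)=p_\theta(t\mid x),\qquad B(\theta)=p_\theta(y\mid t,x).$$

Both are continuous on $S$ and are determined by the observed distribution in that environment (Lemma 1 in the Appendix). Hence the distribution of $(A,B)$ across environments is identified from the data.

Define the *response mechanisms* by $\Theta_R=\Theta_Y$ if $\mathcal G$ contains $U\to T$, and by $\Theta_R=(\Theta_X,\Theta_U,\Theta_Y)$ otherwise. The next assumption replaces independence.

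**Assumption 2 (Residual Variation in Treatment).** For every $\theta\in S$ there is a $\theta'\in S$ with $\theta'_R=\theta_R$ and $A(\theta')\neq A(\theta)$.

This is a condition on the support alone. It holds in each of the following cases.

- *Product support.* Suppose that $S$ is a product of four sets and $A$ is not constant. If $U\to T$, then $A$ does not depend on $\theta_Y$, and otherwise it depends only on $\theta_T$. Either way, $A$ can be changed with $\theta_R$ fixed. This covers the independent mechanisms of Karlsson and Krijthe. Their faithfulness assumption makes $T_i$ and $T_j$ dependent given $X_i,X_j$, so $A$ is non-constant for some $(x,t)$.
- *Selected environments.* Multiplying $\mu$ by a positive selection probability does not change $S$, so it preserves the assumption.
- *Adaptive policies.* Suppose that $A$ is strictly increasing in $\Theta_T=h(\Theta_X,\Theta_U,\Theta_Y)+Z$, where $h$ is continuous and $Z$ is bounded, non-constant, independent noise. The noise may be arbitrarily small, and $S$ need not be a product.

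**Generic mechanisms** Instead of assuming faithfulness, we prove our result for almost all small perturbations of a given model. A *test function* on one of our spaces is a finite product of functions $v\mapsto\max\{0,1-n\,\mathrm{dist}(v,v_0)\}$, with $n\in\mathbb N$ and $v_0$ in a fixed countable dense set. The empty product is the constant $1$. For each $V$, fix a bounded, continuous, positive probability density $\rho_V$. Let $\varphi_{V,1},\varphi_{V,2},\dots$ list all functions

$$\rho_V(v)\Big(h(v)-\int h\rho_V\,d\nu_V\Big)\prod_{W\in\mathrm{Pa}(V)}k_W(w), \tag{2}$$

where $h$ and the $k_W$ are test functions.

**Definition 2 (Perturbed Model).** For $\varepsilon\in[0,1]$ and $\xi=(\xi_{V,j})$ with entries in $[-1,1]$, the $(\varepsilon,\xi)$-perturbation replaces each $p_V$ by

$$(1-\varepsilon)\,p_V+\varepsilon\Big(\rho_V+\sum_{j\ge1}2^{-j-1}\xi_{V,j}\,\varphi_{V,j}\Big).$$

"Almost all $\xi$" refers to independent uniform entries.

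The term in parentheses is a conditional density between $\rho_V/2$ and $3\rho_V/2$, and it is the same in every environment. The perturbation keeps $\mathcal G$, $\mu$ and Assumption 1, and moves each mechanism by at most $\varepsilon$ in total variation. It only serves to define "generic"; the analyst does not carry it out.

## 3 Related work

The closest work is Karlsson and Krijthe (2023), whose setting we adopt. It builds on the principle of independent causal mechanisms (Peters et al., 2017) and on its version for exchangeable data (Guo et al., 2023). Karlsson and Krijthe (2025) test for dependence between fitted treatment and outcome models, and characterize confounding in this way for a linear model with a Gaussian hidden variable. Mameche et al. (2024) and Nanavati et al. (2026) locate confounders from shifts that occur together, and the latter also treat selection bias. All of these criteria assume that the true mechanisms change independently, so they attribute observed dependence to a structural bias.

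Other approaches permit related changes at a different price. Huang et al. (2020) allow common causes that are functions of the environment, but assume that there are no other hidden confounders. Testing whether $Y$ is independent of the environment given $T$ and $X$, as one can in the framework of Mooij et al. (2020), requires an invariant outcome mechanism. We allow all mechanisms to change, and to change together.

Several ideas we use come from elsewhere. Product support is known as variation independence (Dawid, 2001), and has replaced statistical independence in representation learning (Wang and Jordan, 2021; Ahuja et al., 2023). Pütz et al. (2014) showed, in a similar spirit, that Bell tests survive almost complete dependence of the measurement settings on hidden variables. Our notion of genericity follows Meek (1995) and smoothed analysis (Spielman and Teng, 2004). Proving uniqueness of optimizers through derivatives in a random parameter is an established technique; see Milgrom and Segal (2002) for the envelope theorem and Cox (2020) for non-convex problems. The work specific to our setting is to show that these derivatives determine the propensity. One of our lower bounds uses moment matching, as in Cai and Low (2011).

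## 4 Detecting hidden confounding with dependent mechanisms

We call $(A,B)$ *pinned* if $A$ takes a single value on the set of maximizers of $B$ in $S$. Equivalently, the support of $(A,B)$ in the plane has exactly one highest point. This is a property of the observed distribution.

**Theorem 1.** *Consider a model satisfying Assumptions 1 and 2. There is an $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and almost all $\xi$, the perturbed model satisfies*

$$\text{there is hidden confounding}\iff (A,B)\text{ is pinned}. \tag{3}$$

*More precisely:*

*(a) Without hidden confounding, $(A,B)$ is not pinned for any $\varepsilon\in[0,\varepsilon_0)$ and any $\xi$.*

*(b) With hidden confounding, $(A,B)$ is pinned for every $\varepsilon\in(0,1)$ and almost all $\xi$. This holds for every $\mu$, even if Assumption 2 fails.*

*Proof sketch.* Without confounding, $B$ is a function of $\theta_R$, so Assumption 2 gives two maximizers with different propensities. With confounding, $B$ is an average over $U$ with weights that involve the treatment mechanism. For almost all $\xi$, every maximizer has the same derivatives in $\xi$. We show that, almost surely, no maximizer has an outcome mechanism equal to $B$ on an open set of values of $U$. A sign argument then shows that the derivatives determine every factor of $A$. Appendix A has the full proof. ∎

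Criterion (1) responds to dependence between the observed conditionals, which can be inherited from $\mu$. Criterion (3) asks whether the outcome rate determines the propensity at the edge of the support. Under Assumption 2, this cannot be inherited from $\mu$. A single value $x$ is enough, whatever the dimension of $X$.

**Unknown causal direction** Karlsson and Krijthe (2023, Theorem 2) do not need the order of $T$ and $Y$ when there are no covariates. We obtain such a result with covariates and dependent mechanisms. Let $\tilde A(\theta)=p_\theta(y\mid x)$ and $\tilde B(\theta)=p_\theta(t\mid y,x)$.

**Theorem 2.** *Let $\mathcal G$ be any DAG on the four variables with $X\to T$ and $X\to Y$. Let Assumptions 1 and 2 hold, with the roles of $T$ and $Y$ exchanged if $Y$ is an ancestor of $T$. For every sufficiently small $\varepsilon>0$ and almost all $\xi$, there is hidden confounding if and only if both $(A,B)$ and $(\tilde A,\tilde B)$ are pinned in the perturbed model. If there is no hidden confounding and $T\to Y$ is an edge, then only $(\tilde A,\tilde B)$ is pinned.*

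### 4.1 Influence of the assumptions

Every model has an unconfounded *mimic* that generates the same data. Its graph has the edges $X\to T$, $X\to Y$, $T\to Y$ and an isolated $U$. Its mechanisms are the observed conditionals $p_\Theta(x)$, $p_\Theta(t\mid x)$ and $p_\Theta(y\mid t,x)$. Any theory that detects confounding has to exclude this mimic.

**Violation of Assumption 2: determined propensities** The mimic shows that some restriction on $\mu$ is unavoidable. Ours concerns every point of $S$, including its boundary, and it fails when, for example, $S$ is a Euclidean ball. By Theorem 1(b), such a failure can generically cause only false positives. A pair that is not pinned rules out hidden confounding in a generic model, with no condition on how the mechanisms depend on each other.

**Violation of Assumption 1: unbounded shifts** Without compactness, $B$ may have no maximizer. In the linear model of Section 5, confounding is always detectable when the shifts have compact product support. With Gaussian shifts, it cannot be told apart from correlation between the shifts.

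**Non-generic mechanisms** No criterion can avoid an exceptional set. Let $U,T,Y$ be binary, with $U\to T$, $U\to Y$, $T\to Y$ and no $X$. Draw all free table entries independently and uniformly from $[1/4,3/4]$. The three free observed probabilities then have support $[1/4,3/4]^3$, so the mimic satisfies Assumptions 1 and 2. By Theorem 1(b), almost every perturbation removes this ambiguity.

### 4.2 Testing the criterion

In this section $X$, $T$ and $Y$ are finite, with counting measure, while $U$ is arbitrary. A test needs a quantitative form of Assumption 2. Let $\mathcal N(\delta,\eta)$ be the class of unconfounded models that satisfy Assumption 1 and

$$P\big(|A-a|>\delta\ \big|\ \Theta_R\big)\ge\eta\quad\text{almost surely, for every }a\in[0,1]. \tag{4}$$

Thus a fraction $\eta$ of the environments deviate by more than $\delta$ from any predicted propensity. The others may follow a deterministic rule. Algorithm 1 looks for a group of environments with high outcome rates in which too few deviate.

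> **Algorithm 1: Testing for hidden confounding under dependent mechanisms**
>
> **Input:** $K$ datasets of size $N$; values $(x,t,y)$; parameters $\delta,\eta$; level $\alpha$.
>
> For each integer $L\ge2$ with $\eta K\ge16L\log(L^4/\alpha)$ and $n:=\lceil N/L\rceil\ge2/\delta^2$:
>
> 1. Call an environment *complete* if at least $n$ of its observations have $(X,T)=(x,t)$.
> 2. In each complete environment, let $\hat A$ be the frequency of $T=t$ among the first $n$ observations with $X=x$. Let $\hat B$ be the frequency of $Y=y$ among the first $n$ with $(X,T)=(x,t)$.
> 3. For all $a,b\in\{1/L,2/L,\dots,1\}$, let $H$ count the complete environments with $\hat B\ge b$. Let $D$ count those among them with $|\hat A-a|>\delta/2$, plus all incomplete environments. **Reject** if $H\ge2K/L$ and $D\le\eta K/(4L)$.
>
> If no step rejects, do not reject.

Write $Q=(Q_X,Q_T,Q_Y)$ for the tables of the three observed conditionals. We regard $Q$ as a point of $\mathbb R^d$ by omitting one entry of each distribution.

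**Theorem 3.** *Let $\delta\in(0,1)$, $\eta\in(0,1/2]$ and $\alpha\in(0,1/4]$.*

*(a) For all $K$ and $N$, Algorithm 1 rejects with probability at most $\alpha$ under every model in $\mathcal N(\delta,\eta)$.*

*Now let $\mathcal M$ be a model that satisfies Assumption 1 and in which $(A,B)$ is pinned. There are constants $c,C>0$, depending only on $\mathcal M$, $(x,t,y)$ and $\delta$, with the following properties.*

*(b) If $K\ge C\eta^{-1}\log(1/\alpha)$ and $N\ge C\log(1/\eta)$, then Algorithm 1 rejects with probability at least $1-\alpha$ under $\mathcal M$.*

*(c) Suppose that $\max_SA-\min_SA>2\delta$ and $\eta\le c$. Any test with level $\alpha$ on $\mathcal N(\delta,\eta)$ and power at least $1/2$ under $\mathcal M$ needs $K\ge c\,\eta^{-1}\log(1/\alpha)$, however large $N$ is. If the law of $Q$ dominates a positive multiple of Lebesgue measure on some cube, the test also needs $N\ge c\log(1/\eta)$, however large $K$ is.*

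By Theorem 1(b), almost every perturbation of a confounded model can serve as $\mathcal M$. The condition on $Q$ holds for such a model if $U$ is finite, $T\to Y$ is an edge, and the mechanism tables have a density bounded below on some ball (Appendix B).

**Remark 1.** In large samples, $\eta$ need not be known. Fix $\delta$, run the algorithm with $\eta=K^{-1/2}$ and $\alpha=1/K$, and let $K\to\infty$ with $N/\log K\to\infty$. The rejection probability tends to zero under every model in $\bigcup_{\eta>0}\mathcal N(\delta,\eta)$, and to one under every $\mathcal M$ as above.

## 5 Examples

We revisit two simulation models of Karlsson and Krijthe (2023). Let the shifts $(\Theta_U,\Theta_T,\Theta_Y)$ have any joint law whose support is a product of compact subsets of $\mathbb R$, each with at least two points. Neither model needs a perturbation.

**Logistic model** Let $U\sim\mathrm{Normal}(\Theta_U,1)$, $T\sim\mathrm{Ber}(\mathrm{Sigm}(U+\Theta_T))$ and $Y\sim\mathrm{Ber}(\mathrm{Sigm}(\lambda U+T+\Theta_Y))$, where $\mathrm{Sigm}$ is the logistic function. Take $t=y=1$ and put $m(u)=\mathrm{Sigm}(\lambda u+1+\theta_Y)$. Differentiating gives

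$$\partial_{\theta_U}B=\mathrm{Cov}_\theta\big(U,m(U)\mid T=1\big),\qquad \partial_{\theta_T}B=-\mathrm{Cov}_\theta\big(\mathrm{Sigm}(U+\theta_T),m(U)\mid T=1\big).$$

For $\lambda\ne0$, these have the signs of $\lambda$ and $-\lambda$. Since $B$ also increases in $\theta_Y$, it has a unique maximizer. For $\lambda=0$, Theorem 1(a) applies. Hence $(A,B)$ is pinned exactly when $\lambda\neq0$.

**Linear model** Let $U=\Theta_U+Z_U$, $T=\gamma U+\Theta_T+Z_T$ and $Y=\lambda U+\beta T+\Theta_Y+Z_Y$, with independent noise $Z_V\sim\mathrm{Normal}(0,\sigma_V^2)$. Given $T=t$, the outcome is normal with a fixed variance and mean

$$\beta t+\Theta_Y+\lambda\,\frac{\sigma_T^2\Theta_U+\gamma\sigma_U^2(t-\Theta_T)}{\gamma^2\sigma_U^2+\sigma_T^2}.$$

Choose $y$ above all values of this mean, so that $B$ increases with it. If $\gamma\lambda\ne0$, all three shifts have non-zero coefficients, and $(A,B)$ is pinned. This includes the variance ratio at which the partial correlation in Karlsson and Krijthe's faithfulness example vanishes.

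With independent Gaussian shifts instead, the mean of $T$ and the intercept of $Y$ given $T$ are jointly normal with support $\mathbb R^2$. The same data then come from an unconfounded linear model whose two shifts have product support. So boundedness cannot be dropped from this example.

## 6 Discussion

Hidden confounding can be detected from multiple environments without statistical independence of the mechanisms. A small amount of free variation in treatment is enough, because confounding generically removes all such variation among the most extreme environments.

This robustness has costs. Criterion (1) needs only two observations per environment and no compactness, so it remains the natural choice when independence is credible. Our criterion uses the edge of the support, and the constants in Theorem 3 can be large when few environments lie near that edge. Finite-sample tests for continuous treatments and covariates, and extensions to graphs with more variables, remain open.

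## References

K. Ahuja, D. Mahajan, Y. Wang, and Y. Bengio. Interventional causal representation learning. *ICML*, 2023.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

G. Cox. Almost sure uniqueness of a global minimum without convexity. *Annals of Statistics*, 2020.

A. P. Dawid. Some variations on variation independence. *AISTATS*, 2001.

S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 2020.

R. K. A. Karlsson and J. H. Krijthe. Detecting hidden confounding in observational data using multiple environments. *NeurIPS*, 2023. arXiv:2205.13935.

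R. K. A. Karlsson and J. H. Krijthe. Falsification of unconfoundedness by testing independence of causal mechanisms. *ICML*, 2025. arXiv:2502.06231.

S. Mameche, J. Vreeken, and D. Kaltenpoth. Identifying confounding from causal mechanism shifts. *AISTATS*, 2024.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

J. M. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.

P. Nanavati, J. Vreeken, and D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

J. Peters, D. Janzing, and B. Schölkopf. *Elements of Causal Inference*. MIT Press, 2017.

G. Pütz, D. Rosset, T. J. Barnea, Y.-C. Liang, and N. Gisin. Arbitrarily small amount of measurement independence is sufficient to manifest quantum nonlocality. *Physical Review Letters*, 2014.

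D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

Y. Wang and M. I. Jordan. Desiderata for representation learning: A causal perspective. arXiv:2109.03795, 2021.

# Appendix

Appendix A proves Theorems 1 and 2. Appendix B proves Theorem 3.

## A Proofs of the Identification Results

### A.1 Preliminaries

Let $\Xi$ be the compact metrizable cube of all $\xi$. We use three facts about test functions.

**(F1)** A finite signed Borel measure that integrates every test function to zero is zero. This follows from the monotone class theorem, since the test functions contain $1$, are closed under products, and generate the Borel $\sigma$-field. As $\nu_V$ is positive on non-empty open sets, two continuous integrable functions with the same integrals against all test functions agree everywhere.

**(F2)** For every non-empty open set $O$, some non-zero test function vanishes outside $O$ and has at least one zero. Take $v_0\in O$ and $n$ large.

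**(F3)** Let $\varepsilon>0$. Fix a value $v$ of $V$, a parent $W$ of $V$, and a test function $k$ of $W$. Then the derivative of the perturbed $p_V(v\mid\cdot)$ in some coordinate of $\xi$ is a non-zero constant times $k(w)$. The constant does not depend on $\theta$ or $\xi$. Indeed, $\rho_V\nu_V$ is not the point mass at $v$, so (F1) gives an $h$ with $h(v)\ne\int h\rho_V\,d\nu_V$. Use it in (2), with the other parent factors equal to $1$.

**Lemma 1.** *Under Assumption 1, every marginal density of the perturbed model is positive and jointly continuous in its arguments and in $(\theta,\varepsilon,\xi)$.*

*Proof.* Split the joint density into the factors of the retained variables and those of the variables integrated out. The first product is positive, bounded and continuous. The second is a probability density in the variables integrated out, as one sees by integrating in reverse topological order. It depends continuously on all other quantities pointwise, hence in $L^1$ by Scheffé's lemma. Dominated convergence finishes the proof. ∎

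A distribution has at most one continuous density with respect to our reference measures. So $A$, $B$, $\tilde A$ and $\tilde B$ are determined by the observed distribution.

**Lemma 2.** *Fix $\varepsilon$. Let $F(\theta,\xi)$ be a conditional density of the perturbed model at a fixed point, and let $M(\xi)=\max_{\theta\in S}F(\theta,\xi)$. Then $M$ is continuous, and is Lipschitz in each coordinate uniformly in the others. For almost all $\xi$, all its partial derivatives exist, and*

$$\partial_iF(\theta,\xi)=\partial_iM(\xi)\quad\text{for every coordinate }i\text{ and every maximizer }\theta. \tag{5}$$

*Proof.* The function $F$ is a ratio of two marginal densities. Both are affine in each $\xi_i$, because each mechanism occurs once in the joint density. By Lemma 1, both are bounded and bounded away from zero on the compact set $S\times\Xi$. So $F$ is continuous and $\partial_iF$ is bounded, which gives the first claim.

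A Lipschitz function of one variable is differentiable almost everywhere. The set where $\partial_iM$ exists is Borel, so it has full measure by Fubini's theorem. Hence almost every $\xi$ has all coordinates in $(-1,1)$ and admits all the countably many partial derivatives. If $\theta$ is a maximizer at such a $\xi$, then $M-F(\theta,\cdot)$ is non-negative and vanishes at $\xi$. Its partial derivatives therefore vanish there. ∎

### A.2 Proof of Theorem 1(a)

Suppose first that $U$ is not a parent of $T$. Then $X$ is the only parent of $T$. The factor $p_T(t\mid x)$ cancels from $p_\theta(x,t,y)/p_\theta(x,t)$, so in every perturbation $B$ depends on $\theta$ only through $\theta_R$. The perturbed propensity is $(1-\varepsilon)$ times the original one, plus a term free of $\theta$. Take a maximizer $\theta$ of the perturbed $B$, and take $\theta'$ from Assumption 2. Then $\theta'$ is also a maximizer, and its propensity is different whenever $\varepsilon<1$.

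Suppose next that $U$ is a parent of $T$. Since there is no confounding, $U$ is not a parent of $Y$. As $X$ and $T$ are non-descendants of $Y$, we have $B=p_Y(y\mid\mathrm{pa};\theta_Y)$. The perturbed $B$ is $(1-\varepsilon)$ times the original one, plus a term free of $\theta$. So the set of maximizers is the same for all $\varepsilon<1$ and all $\xi$. By Assumption 2, it contains two points with different unperturbed propensities. By Lemma 1 and compactness of $\Xi$, their propensities still differ for all sufficiently small $\varepsilon$, uniformly in $\xi$. ∎

### A.3 Proof of Theorem 1(b)

Fix $\varepsilon\in(0,1)$. All densities below are perturbed, and all integrals are with respect to $\nu_U$. Since $U$ is a parent of $T$ and $Y$, its only possible parent is $X$. With $(x,t,y)$ fixed, define

$$\pi(u)=p_U(u\mid\mathrm{pa}),\qquad e(u)=p_T(t\mid x,u),\qquad m(u)=p_Y(y\mid\mathrm{pa}).$$

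Put $\ell(u)=p_X(x\mid u)$ if $U\to X$, and $\ell\equiv1$ otherwise. These four functions are positive, bounded and continuous, and $\int\pi=1$. With $Z=\int\pi\ell e$ and $r=\pi\ell e/Z$, we have

$$A=\frac{Z}{\int\pi\ell},\qquad B=\int rm.$$

Let $f=r\,(m-B)$, so that $\int f=0$. We apply Lemma 2 with $F=B$.

**Step 1: the derivatives.** The derivatives of $B$ when $m$, $e$, $\ell$ or $\pi$ moves in a direction $\psi$ are, respectively,

$$\int\psi\,r,\qquad\int\psi\,\frac fe,\qquad\int\psi\,\frac f\ell,\qquad\int\psi\,\frac f\pi. \tag{6}$$

Here $r$, $f/e$ and $f/\ell$ are continuous and integrable, and $f/\pi$ is continuous and bounded.

Let $\xi$ satisfy (5), and take two maximizers. We mark the quantities of the second with primes. By (F3) and (F1),

$$r=r',\qquad \frac fe=\frac{f'}{e'},\qquad\text{and, if }U\to X,\quad\frac f\ell=\frac{f'}{\ell'}. \tag{7}$$

For $\pi$, the available directions include $\rho_U(h-\int h\rho_U)$ for every test function $h$. Put $\Delta=f/\pi-f'/\pi'$ and $c=\int\Delta\rho_U$. Then (5) gives $\int(\Delta-c)\rho_Uh=0$ for all such $h$. By (F1),

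$$\frac f\pi-\frac{f'}{\pi'}\equiv c. \tag{8}$$

**Step 2: for almost all $\xi$, the set $\{f\ne0\}$ is dense at every maximizer.** Fix a non-zero test function $k$ of $U$ that has a zero. Let $E$ be the set of $\xi$ at which some maximizer satisfies $k\,(m-M(\xi))\equiv0$. We call such a maximizer a witness. The set $E$ is the projection of a closed subset of $S\times\Xi$, so it is compact. By (F2) and countability, it suffices to show that $E$ is null.

By (F3), we can write $\xi=(s,\zeta)$, where changing the single coordinate $s$ adds a non-zero multiple of $k$ to $e$ and leaves $\pi,\ell,m$ fixed. Let $\theta$ be a witness at $(s,\zeta)\in E$. The identity $\int\pi\ell e\,(m-M(s,\zeta))=0$ remains true when a multiple of $k$ is added to $e$. Therefore

$$F(\theta,\bar s,\zeta)=M(s,\zeta)\quad\text{for all }\bar s\in[-1,1]. \tag{9}$$

It follows that $M(\bar s,\zeta)\ge M(s,\zeta)$ for all $\bar s$. Thus $M(s,\zeta)=\underline M(\zeta)$ on $E$, where $\underline M(\zeta)=\min_{\bar s}M(\bar s,\zeta)$.

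Like $M$, the function $\underline M$ is continuous and Lipschitz in each coordinate. So all its partial derivatives exist almost everywhere. Call $(s,\zeta)$ regular if they exist at $\zeta$, if (5) holds, and if all coordinates lie in $(-1,1)$. At a regular point of $E$, the non-negative function $M(s,\cdot)-\underline M$ vanishes. Hence $\partial_iM(s,\zeta)=\partial_i\underline M(\zeta)$ for every coordinate $i$ of $\zeta$.

Suppose that $E$ has positive measure. By Fubini's theorem, it contains regular points $(s_1,\zeta)$ and $(s_2,\zeta)$ with $s_1\ne s_2$. Let $\theta$ be a witness at the first. By (9), $F(\theta,s_2,\zeta)=\underline M(\zeta)=M(s_2,\zeta)$, so $\theta$ is a maximizer at both points. Then (5) gives

$$\partial_iF(\theta,s_1,\zeta)=\partial_i\underline M(\zeta)=\partial_iF(\theta,s_2,\zeta)$$

for every coordinate $i$ that perturbs $p_Y$. By (6), (F3) and (F1), the function $r$ belonging to $\theta$ is the same at both points. So the two functions $e$ are proportional. They agree at a zero of $k$ and are positive, so they are equal. But they differ by a non-zero multiple of $k$. This contradiction shows that $E$ is null.

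**Step 3: the derivatives determine the propensity.** Take $\xi$ for which Steps 1 and 2 apply, and two maximizers. Let $w=e'/e$, which is positive and continuous. By (7), $f'=wf$.

If $U\to X$, then (7) also gives $\ell'=w\ell$ on the dense set $\{f\neq0\}$, and hence everywhere. So $\ell'e'=w^j\ell e$, where $j=2$ if $U\to X$ and $j=1$ otherwise. Define $w_0>0$ by $w_0^{j+1}=Z'/Z$. The equality $r=r'$ becomes

$$\pi'=w_0^{\,j+1}w^{-j}\pi. \tag{10}$$

Substituting (10) and $f'=wf$ into (8) gives

$$f\,\big(1-(w/w_0)^{j+1}\big)=c\,\pi.$$

So $f\,(w_0-w)$ has the same sign as the constant $c$ at every point. Its integral is $w_0\int f-\int f'=0$. Hence $c=0$ and $f\,(w_0-w)\equiv0$. By Step 2 and continuity, $w\equiv w_0$.

Now (10) reads $\pi'=w_0\pi$. Both are probability densities, so $w_0=1$. Therefore $\pi'=\pi$, $\ell'=\ell$ and $e'=e$, and so $A'=A$. ∎

### A.4 Proof of Theorem 2

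The criterion and the perturbation are symmetric in $T$ and $Y$, so we may assume that $Y$ is not an ancestor of $T$. By Theorem 1, $(A,B)$ is pinned if and only if there is confounding. If there is confounding and no edge $T\to Y$, then $T$ is not an ancestor of $Y$. In that case Theorem 1(b), with the roles exchanged, shows that $(\tilde A,\tilde B)$ is pinned. It remains to show that $(\tilde A,\tilde B)$ is pinned for almost all $\xi$ whenever $T\to Y$ is an edge, with or without confounding.

Apply Lemma 2 to $F=\tilde B=p_\theta(x,t,y)/p_\theta(x,y)$. Let $k$ be a test function of $T$. By (F3), the derivative of $p_\theta(x,t',y)$ in some coordinate is a fixed non-zero constant times $p_\theta(x,t')k(t')$, for all $t'$. The derivative of $F$ is then that constant times $\int k\,d\sigma$, where

$$\sigma=\frac{p_\theta(t\mid x)\,\delta_t-F\cdot P_\theta(T\in\cdot\mid x)}{\tilde A}$$

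and $\delta_t$ is the point mass at $t$. By (5) and (F1), all maximizers have the same $\sigma$. They also have the same $F>0$.

Put $v=\nu_T(\{t\})$. Then

$$\sigma(\{t\})=\frac{(1-Fv)\,p_\theta(t\mid x)}{\tilde A},\qquad\sigma(\{t\}^c)=-\frac{F\,\big(1-v\,p_\theta(t\mid x)\big)}{\tilde A}.$$

Since $1-Fv=P_\theta(T\ne t\mid y,x)>0$, we obtain

$$\frac1{\tilde A}=\frac{v\,\sigma(\{t\})}{1-Fv}-\frac{\sigma(\{t\}^c)}F.$$

So $\tilde A$ is the same at all maximizers. ∎

## B Proof of Theorem 3

We use the following Chernoff bounds for a binomial variable $W$. If $\mathbb EW\le m$, then $P(W\ge2m)\le e^{-m/3}$. If $\mathbb EW\ge m$, then $P(W\le m/2)\le e^{-m/8}$.

Given $\Theta$, an environment can be generated with the help of two independent infinite sequences, one i.i.d. $\mathrm{Ber}(A)$ and one i.i.d. $\mathrm{Ber}(B)$. Whenever $X=x$, the next entry of the first decides whether $T=t$. Whenever $(X,T)=(x,t)$, the next entry of the second decides whether $Y=y$. Define $\hat A$ and $\hat B$ as the means of the first $n$ entries. They are conditionally independent given $\Theta$, and in complete environments they equal the values used by the algorithm.

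**(a) Validity.** Fix a triple $(L,a,b)$ examined by the algorithm. If $P(\hat B\ge b)<1/L$, then $P(H\ge2K/L)\le e^{-K/(3L)}$.

Suppose instead that $P(\hat B\ge b)\ge1/L$. Chebyshev's inequality gives $P(|\hat A-A|>\delta/2\mid\Theta)\le1/(n\delta^2)\le1/2$. By Section A.2, $B$ is a function of $\Theta_R$. Hence (4) gives

$$P\big(\hat B\ge b,\ |\hat A-a|>\delta/2\big)\ \ge\ \tfrac12\,\mathbb E\big[P(\hat B\ge b\mid\Theta)\,\mathbf 1\{|A-a|>\delta\}\big]\ \ge\ \frac\eta{2L}.$$

Every environment in this event is counted in $D$, whether or not it is complete. So $P(D\le\eta K/(4L))\le e^{-\eta K/(16L)}$.

In both cases, the triple rejects with probability at most $e^{-\eta K/(16L)}\le\alpha/L^4$. Summing over the $L^2$ pairs $(a,b)$ and over $L\ge2$ gives at most $\alpha$.

**(b) Power.** Let $(a^*,b^*)$ be the highest point of the support of $(A,B)$. By compactness, there is a $\tau\in(0,\delta/8]$ with $4\tau<b^*$ such that, on $S$,

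$$B\ge b^*-4\tau\quad\Longrightarrow\quad|A-a^*|\le\delta/4.$$

Let $\omega=P(B\ge b^*-\tau)>0$ and $p_0=\min_Sp_\theta(x,t)>0$. Fix an integer $L\ge\max\{1/\tau,\,5/\omega,\,2/p_0\}$. Choose grid points with $|a-a^*|\le\tau$ and $b\in[b^*-3\tau,\,b^*-2\tau]$. For large $C$, the algorithm examines this triple.

Call an environment bad if it is incomplete, or $|\hat A-A|>\tau$, or $|\hat B-B|>\tau$. By the Chernoff and Hoeffding bounds, this has probability at most

$$e^{-Np_0/8}+4e^{-2N\tau^2/L}\le\frac\eta{8L},$$

provided that $N\ge C\log(1/\eta)$ with $C$ large.

An environment that is not bad and has $\hat B\ge b$ satisfies $B\ge b^*-4\tau$. It therefore has $|\hat A-a|\le\delta/4+2\tau\le\delta/2$. So $D$ counts only bad environments, and $P(D>\eta K/(4L))\le e^{-\eta K/(24L)}$.

An environment that is not bad and has $B\ge b^*-\tau$ is counted in $H$. This has probability at least $\omega-1/L\ge4/L$, so $P(H<2K/L)\le e^{-K/(2L)}$. The two error probabilities sum to at most $\alpha$ when $K\ge C\eta^{-1}\log(1/\alpha)$ with $C$ large.

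**(c) Number of environments.** Let $\Lambda$ be the law of $Q$ under $\mathcal M$. Any law $\Lambda'$ on a compact set of positive tables defines an unconfounded model satisfying Assumption 1, as in Section 4.1. In that model, $A$ is an entry of $Q_T$, and conditioning on $\Theta_R$ means conditioning on $(Q_X,Q_Y)$.

We use the following observation twice. If the support of $A$ has diameter greater than $2\delta$, then $\inf_aP(|A-a|>\delta)>0$. Indeed, fix small neighborhoods of the two endpoints of the support. Every $a$ is more than $\delta$ away from one of them.

Let $q>0$ be this infimum under $\mathcal M$, and suppose that $\eta\le q/2$. With $\Lambda_T$ and $\Lambda_{XY}$ the marginals of $\Lambda$, set

$$\Lambda'=(1-\eta/q)\,\Lambda+(\eta/q)\,\Lambda_T\otimes\Lambda_{XY}.$$

This law has the same two marginals and satisfies (4), so it defines a model in $\mathcal N(\delta,\eta)$. The law of the full dataset under that model is at least $(1-\eta/q)^K$ times its law under $\mathcal M$. A test with level $\alpha$ and power at least $1/2$ must therefore satisfy

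$$\alpha\ge\tfrac12(1-\eta/q)^K\ge\tfrac12e^{-2K\eta/q}.$$

Since $\alpha\le1/4$, this gives $K\ge(q/4)\,\eta^{-1}\log(1/\alpha)$.

**(c) Size of the environments.** For every $N\ge1$, we construct a model in $\mathcal N(\delta,e^{-C_3N})$ whose samples of size $N$ have exactly the same law as under $\mathcal M$. No constant below depends on $N$. If $N\le\log(1/\eta)/C_3$, this model lies in $\mathcal N(\delta,\eta)$. The power of the test is then at most $\alpha<1/2$, which proves the claim.

Let $\Pi$ be the space of polynomials in $Q\in\mathbb R^d$ of degree at most $N$ in each coordinate. The probability of any sample of size $N$, as a function of $Q$, belongs to $\Pi$. So it suffices to match the integrals of $\Pi$.

By hypothesis, $\Lambda=\kappa\,\Lambda_I+(1-\kappa)\Lambda_1$, where $\kappa\in(0,1)$, $\Lambda_I$ is uniform on a cube $I$, and $\Lambda_1$ is a probability measure. Let $\Omega=\Omega_X\times\Omega_T\times\Omega_Y$ be the set of tables whose entries are all at least some fixed positive number. Choose this number so small that the support of $\Lambda$ lies in the interior of $\Omega$.

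Let $(P_i)$ be the tensor Legendre basis of $\Pi$, orthonormal for $\Lambda_I$. By the three-term recurrence, there is a $G=e^{C_1N}$ that bounds each $|P_i|$ on $[0,1]^d$ and its Lipschitz constant there in the maximum norm. We choose $C_1$ so that $G$ also bounds the number $(N+1)^d$ of basis elements.

For small $z>0$, let $\Lambda_z$ be the convolution of $\Lambda_1$ with the uniform law on $[-z,z]^d$. It is supported in $\Omega$. Put

$$\Lambda_2=(1-z)\Lambda_z+z\,\mathrm{Unif}(\Omega),\qquad g=\sum_iP_i\int P_i\,d(\Lambda_1-\Lambda_2).$$

Each integral is at most $3zG$ in absolute value, so $|g|\le3zG^3$ on $I$. Take $z=e^{-C_2N}$, with $C_2$ so large that $z$ is small enough for the above and $|g|\le\kappa$ on $I$. Then

$$\Lambda'=\big(\kappa+(1-\kappa)g\big)\Lambda_I+(1-\kappa)\Lambda_2$$

is a non-negative measure on $\Omega$. By orthonormality, $\int Pg\,d\Lambda_I=\int P\,d(\Lambda_1-\Lambda_2)$ for all $P\in\Pi$. Hence $\int P\,d\Lambda'=\int P\,d\Lambda$ on $\Pi$. In particular, $\Lambda'$ is a probability measure.

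The density of $\Lambda'$ on $\Omega$ lies between positive constant multiples of $z$ and $z^{-d}$. So the conditional law of $Q_T$ given $(Q_X,Q_Y)$ dominates a constant times $z^{d+1}\,\mathrm{Unif}(\Omega_T)$. Under $\mathrm{Unif}(\Omega_T)$, the support of $A$ has diameter greater than $2\delta$. By the observation above, (4) holds with $e^{-C_3N}$ in place of $\eta$. ∎

**The condition on $Q$.** Suppose that the model is confounded, $U$ is finite, and $T\to Y$ is an edge. Adding an increment that does not depend on $u$ to the table of $X$, $T$ or $Y$ adds the same increment to $Q_X$, $Q_T$ or $Q_Y$, respectively. It leaves the earlier tables in this list unchanged. The map from the mechanism tables to $Q$ is therefore a submersion. It sends a density bounded below on a ball to a law that dominates a positive multiple of Lebesgue measure on some cube. For $\varepsilon<1$, the perturbation acts on the tables by an invertible affine map, so the same holds for the perturbed model.
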